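# Multi-step Consistency Models as Posterior Samplers: Near-Optimal Guarantees without Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward alignment of diffusion models relies on samples from the denoising posterior, the law of the data given a noisy state. A consistency model is deterministic, so recent methods either train a new stochastic model for this task or use importance weights. We prove that neither is needed. With a suitable schedule, an ordinary two-time consistency function alternated with re-noising reproduces the posterior mean of every square-integrable test function, with root-mean-square error $\varepsilon$ times the function's standard deviation, in $\tilde O(1/\varepsilon)$ steps. The data distribution need only be bounded. Its radius enters logarithmically, and the dimension $d$ does not otherwise appear, whereas the same task requires $\tilde\Omega(\sqrt d)$ queries to a learned score. For bounded test functions, the effect of estimation error in the consistency function does not grow with the number of steps. We also prove that $\Omega(1/\varepsilon)$ steps are necessary for every schedule, and that no schedule matches the posterior in total variation with $d^{o(1)}$ steps.

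## 1 Introduction

Diffusion models generate data by following either a reverse stochastic differential equation (SDE) or the probability flow ODE (Song et al., 2021). The two processes have the same marginals. Consistency models, or flow maps, distill the ODE so that one network call covers a long stretch of time (Song et al., 2023; Kim et al., 2024).

Many uses of a diffusion model need more than marginals. Search, sequential Monte Carlo and reward fine-tuning evaluate a noisy state $x_t$ through $\mathbb E[e^{r(x_0)}\mid x_t]$, where $r$ is a reward. This is an expectation under the *denoising posterior*. The SDE samples that posterior, while the ODE returns a single point.

For this reason, Potaptchik et al. (2026) and Holderrieth et al. (2026) train new stochastic flow maps. The latter also ask whether an existing deterministic map can be used. They give a consistent importance-weighted estimator, note that its unweighted samples do not follow the posterior, and leave the theoretical comparison of the two designs open. We study the question behind that comparison:

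> *Can a deterministic consistency function sample the denoising posterior in a few steps, and how many steps does it need?*

Our starting point is the analysis of unconditional generation by Jain et al. (2025). Their sampler follows the ODE past the next noise level and returns to that level by adding noise. This preserves the ideal marginals and turns an $L^2$ error in the map into a KL error. We show that if the overshoot is exactly one grid interval, the same sampler also reproduces the *dependence of the output on its input*. Our contributions are as follows.

- For every bounded data distribution, $\tilde O(1/\varepsilon)$ steps approximate the posterior kernel to error $\varepsilon$ in the $L^2$ operator norm. Neither the data nor the test function has to be smooth (Theorem 3.1).
- We prove a comparison inequality: any two statistics that agree along the noising process also agree along the ODE, up to a logarithmic factor (Lemma 3.3). It takes the place of the usual Grönwall bound on the accumulated error.
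- We construct a distribution on which every $K$-step schedule has error $\Omega(1/K)$. The same construction shows that conditional total variation accuracy needs $d^{\Omega(1)}$ steps (Theorem 3.4).

### 1.1 Related Work

**Posterior sampling with scores.** The reverse SDE can be simulated with $\tilde O(d)$ score evaluations (Benton et al., 2024). Chen et al. (2026) obtain polylogarithmic dependence on the accuracy and replace $d$ by an intrinsic dimension. For unconditional sampling of bounded data, $\tilde O(\sqrt d)$ evaluations of a sufficiently accurate score are enough (Wang and Zhang, 2026), and $\tilde\Omega(\sqrt d)$ are necessary (Xun and Price, 2026). This lower bound carries over to our task.

**Stochastic flow maps.** GLASS Flows (Holderrieth et al., 2025) express the posterior through an auxiliary ODE that depends on the observation. Meta Flow Maps (Potaptchik et al., 2026), Posterior Diamond Maps (Holderrieth et al., 2026) and transition-map distillation (Rapakoulias et al., 2026) all train an additional conditional model. Weighted Diamond Maps (Holderrieth et al., 2026) are the closest earlier work, since they combine a standard flow map with re-noising. We know of no earlier guarantee for a standard flow map that avoids polynomial dependence on the dimension for general data.

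**Multi-step consistency sampling.** Alternating ODE steps with noise is an established technique (Karras et al., 2022; Xu et al., 2023; Kim et al., 2024), and its formal small-step connection with the reverse SDE is known. Convergence analyses such as Lyu et al. (2024), Jain et al. (2025) and Spagnoletti et al. (2026) concern the marginal law of the output. Our results concern its conditional law, which is in general inexact even when the consistency function is exact.

## 2 Preliminaries, Setup and Assumptions

We first fix the diffusion and the posterior, then describe the sampler and state the assumptions.

**Diffusion Models.** We index time by the noise variance. The forward process is $x_t=x_0+B_t$, where $x_0\sim p_{\rm data}$ on $\mathbb R^d$ and $B$ is an independent Brownian motion. The Ornstein–Uhlenbeck convention differs by a rescaling of space and time. Let $p_t$ be the law of $x_t$ and let $m_t(x)=\mathbb E[x_0\mid x_t=x]$. Tweedie's formulas are

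$$\nabla\log p_t(x)=\frac{m_t(x)-x}{t},\qquad \nabla^2\log p_t(x)=\frac{\mathrm{Cov}(x_0\mid x_t=x)}{t^2}-\frac It. \tag{1}$$

**Consistency Model.** The probability flow ODE is

$$\dot\xi_t=-\tfrac12\nabla\log p_t(\xi_t). \tag{2}$$

Its consistency function is defined by $f(t',t,\xi_t)=\xi_{t'}$ and transports $p_t$ to $p_{t'}$. We write $\hat f$ for a learned approximation.

**Denoising Posterior.** Fix an observation level $T$ and a target level $\delta\in(0,T)$, such as an early stopping time. The posterior is the law of $x_\delta$ given $x_T$, which is also the transition kernel of the reverse SDE. For a test function $g$, let

$$V_g(y)=\mathbb E[g(x_\delta)\mid x_T=y].$$

### 2.1 Multi-step posterior sampling using consistency functions

A *$K$-step schedule* consists of deterministic times $\delta=t_0\le\dots\le t_K=T$ and $t'_k\in(0,t_k]$ for $0\le k<K$. Algorithm 1 is the sampler of Jain et al. (2025), started at the observation.

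> **Algorithm 1: Multi-step posterior sampling**
>
> 1. Set $\hat x_K=y$.
> 2. For $k=K,\dots,1$, draw a fresh $z\sim\mathcal N(0,I)$ and set
> $$\hat x_{k-1}=\hat f(t'_{k-1},t_k,\hat x_k)+\sqrt{t_{k-1}-t'_{k-1}}\;z.$$
> 3. Output $\hat x_0$.

We write $\bar x_k$ for the iterates when $\hat f=f$, and put $\hat V_g(y)=\mathbb E[g(\hat x_0)\mid y]$ and $\bar V_g(y)=\mathbb E[g(\bar x_0)\mid y]$.

**Assumption 1.** The distribution $p_{\rm data}$ is supported in $\{|x|\le R\}$.

Let $L\ge1$ be any number such that

$$t\,\nabla^2\log p_t\preceq LI\qquad\text{for } t\in[\delta/2,T]. \tag{3}$$

This is not an extra assumption, because $L=\max\{1,2R^2/\delta\}$ always works by (1). Only $\log L$ enters our bounds.

For a step parameter $\kappa\in(0,1/4]$, our schedule is

$$\tau_k=\frac{T}{1+\frac{T-\delta}{\delta}e^{-k\kappa}},\qquad K=1+\Big\lceil\frac1\kappa\log\frac{LT}{\kappa^2\delta}\Big\rceil,\qquad t_k=\tau_k,\quad t'_k=\tau_{k-1}\quad(0\le k<K), \tag{4}$$

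with $t_K=T$. After the first iteration, each step goes two grid intervals down along the ODE and one interval up by adding noise.

**Assumption 2.** For each pair $(t',t)=(t'_{k-1},t_k)$ in the schedule,

$$\mathbb E_{x\sim p_t}|\hat f(t',t,x)-f(t',t,x)|^2\le\varepsilon_{\rm cm}^2\,\frac{(t-t')^2}{t}.$$

In other words, the average velocity has $L^2$ error at most $\varepsilon_{\rm cm}/\sqrt t$, the usual scaling for a score error. We assume no regularity of $\hat f$.

## 3 Main Results

We first give the convergence guarantee and its consequences, then the inequality behind it, and finally the lower bounds.

### 3.1 Convergence to the posterior for multi-step sampling

**Theorem 3.1.** *Under Assumption 1, run Algorithm 1 with schedule (4). If $y\sim p_T$, then $\bar x_0\sim p_\delta$. For every $g\in L^2(p_\delta)$,*

$$\|\bar V_g-V_g\|_{L^2(p_T)}\le 90\,\kappa\log(4L)\sqrt{\mathrm{Var}_{p_\delta}(g)}. \tag{5}$$

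*If Assumption 2 also holds, then for every $g$ with $|g|\le1$,*

$$\|\hat V_g-V_g\|_{L^2(p_T)}\le 90\,\kappa\log(4L)+\varepsilon_{\rm cm}\sqrt{6\log(T/\delta)}. \tag{6}$$

*Proof Sketch.* We identify points that lie on the same ODE trajectory. Noising over a grid interval then becomes a contraction $A_k$ on a single Hilbert space. The posterior applies the adjoints $A_k^*$, whereas the sampler applies the $A_k$ themselves. On each interval, the discrepancy is the step length times the square roots of two increments. One is the variance lost by $g$ on that interval, and the other is controlled by a martingale. Both telescope. The learned map is handled by the KL argument of Jain et al. (2025). Appendix B has the full proof.

**Corollary 3.2.** *For $\varepsilon\in(0,1]$, take $\kappa=\varepsilon/(90\log(4L))$, so that*

$$K=O\Big(\frac{\log(4L)}{\varepsilon}\,\log\frac{4LT}{\varepsilon\delta}\Big).$$

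*With the exact consistency function and $y\sim p_T$, the following hold.*

1. *(Value functions.) The average of $g(\bar x_0)$ over $N$ independent runs from $y$ estimates $V_g(y)$ with mean squared error at most $(\varepsilon^2+1/N)\mathrm{Var}_{p_\delta}(g)$.*
2. *(Labels.) For any classifier with $M$ labels, the conditional law of the label of $\bar x_0$ is within $\varepsilon\sqrt M/2$ of its posterior law in expected total variation.*
3. *(Chained transitions.) Run the sampler successively through levels $T=T_n>\dots>T_0=\delta$, with output $z_i$ at level $T_i$. If all $|g_i|\le1$, then $\mathbb E[\prod_{i<n}g_i(z_i)\mid y]$ is within $n\varepsilon$, in $L^2(p_T)$, of its value under the reverse SDE.*

For $g\propto e^r$ normalized to have mean one, the variance in part 1 is the $\chi^2$ divergence of the reward-tilted law from $p_\delta$. Part 3 covers the products of potentials used in sequential Monte Carlo.

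**Comparison with score-based samplers.** Xun and Price (2026) prove the following for constants $R_0>2\sqrt\delta$ and data supported in $[-R_0,R_0]^d$. Given scores with inverse-polynomial $L^2$ error at levels above $\delta$, sampling $p_\delta$ to total variation error below $0.99$ takes $\tilde\Omega(\sqrt d)$ queries.

Take $T=100R_0^2d$, so that $\mathrm{TV}(p_T,\mathcal N(0,TI))\le0.05$ by Pinsker's inequality. Suppose a method makes the left side of (6) at most $1/2$ for all $|g|\le1$. Started from $\mathcal N(0,TI)$, it samples $p_\delta$ to error $0.3$. Hence it needs $\tilde\Omega(\sqrt d)$ score queries. Algorithm 1 achieves this accuracy with $O(\log^2d)$ calls, once $\varepsilon_{\rm cm}$ is a small multiple of $1/\sqrt{\log d}$.

### 3.2 Comparing the ODE with the forward process

The Lipschitz bound that (3) gives for $f$ is exponential in $L$, and $L$ can be of order $d$. The following inequality is the reason that Theorem 3.1 pays only $\log L$.

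**Lemma 3.3 (Comparison inequality).** *Let Assumption 1 hold, and suppose that $u\nabla^2\log p_u\preceq LI$ for $u\in[s,t]$, where $s>0$ and $L\ge1$. Let $\xi$ solve (2) with $\xi_t\sim p_t$. For all $F\in L^2(p_s)$ and $G\in L^2(p_t)$,*

$$\mathbb E\,(F(\xi_s)-G(\xi_t))^2\le 10\log(2Lt/s)\;\mathbb E\,(F(x_s)-G(x_t))^2 .$$

*Proof Sketch.* We smooth $G$ by the heat semigroup and follow it along the ODE. Its speed is controlled by the first two derivatives of its second moment, with no dependence on $L$. Only a final interval of relative length $1/L$ needs the Hessian bound. See Appendix B.1.

**Remark 1.** Apply the lemma to the indicator functions of a classifier of $x_\delta$ and of its Bayes predictor from $x_T$. It follows that classifying the single point $f(\delta,T,x_T)$ has risk at most $1+10\log(2LT/\delta)$ times the Bayes risk, for every classifier.

### 3.3 Lower bounds for every schedule

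**Theorem 3.4.** *Let $\delta=1$ and $T=2$. For every $K\ge1$, the following hold with the exact consistency function.*

1. *There is a distribution in dimension $d=O(K^{25})$, with $R\le\sqrt d$, on which every $K$-step schedule satisfies*
$$\sup_{|g|\le1}\|\bar V_g-V_g\|_{L^2(p_T)}\ge\frac1{4000K}.$$
2. *There is a distribution in dimension $d=O(K^{27})$, with $R\le\sqrt d$, on which every $K$-step schedule satisfies*
$$\mathbb E_{y\sim p_T}\,\mathrm{TV}\big(\mathrm{law}(\bar x_0\mid y),\ \mathrm{law}(x_\delta\mid x_T=y)\big)\ge\tfrac12 .$$

*Proof Sketch.* A capacity-approaching code is decodable below a threshold noise level and has an almost linear denoiser above it. This lets us compute the correlation between the input and the output of the sampler. Every schedule leaves a gap of length $1/K$, and it cannot get this correlation right for two thresholds inside the gap. The proof is in Appendix C. We have not optimized the exponents.

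On the first instance, Theorem 3.1 gives error $O(\log^2K/K)$ for large $K$. Its rate is therefore optimal up to logarithms, even among schedules tuned to the data. The second part shows that its error measure cannot be replaced by conditional total variation.

## 4 Conclusions

A deterministic consistency function, combined with re-noising, samples the denoising posterior to accuracy $\varepsilon$ against every test function. The worst-case number of steps that Algorithm 1 needs is $\tilde\Theta(1/\varepsilon)$, and no retraining or importance weighting is involved.

The guarantee is an average over $y\sim p_T$, and it concerns value functions rather than their gradients. The lower bounds cover all deterministic schedules of Algorithm 1, but not every algorithm with access to $f$. Gradient estimates and lower bounds for general algorithms remain open.

## A Exact counterpart of our algorithm

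Under Assumption 1, the vector field in (2) is smooth and globally Lipschitz on compact time intervals in $(0,\infty)$. Its flow maps are therefore smooth bi-Lipschitz bijections.

Let $(\xi_t)_{t>0}$ solve (2) with $\xi_t\sim p_t$. Let $H$ be the space of square-integrable functions of this trajectory, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Each $\xi_t$ determines the trajectory, so $J_tF=F(\xi_t)$ is a unitary map from $L^2(p_t)$ onto $H$.

Write $P_hF(x)=\mathbb EF(x+B_h)$ and define

$$A_{s,t}=J_sP_{t-s}J_t^{-1}\qquad(0<s\le t).$$

Since $P_{t-s}F(x_s)=\mathbb E[F(x_t)\mid x_s]$, this operator is a contraction on $H$. Its adjoint is given by $A_{s,t}^*J_sF=J_t\,\mathbb E[F(x_s)\mid x_t=\cdot\,]$.

**Lemma A.1.** *For any schedule, $y\sim p_T$ implies $\bar x_k\sim p_{t_k}$ for all $k$. If $w_0=J_\delta g$ and $w_{k+1}=A_{t'_k,t_k}w_k$, then*

$$J_T\bar V_g=w_K,\qquad J_TV_g=A_{\delta,T}^*w_0 .$$

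*Proof.* The flow and the noise each move one marginal of the forward process to another, which gives the first claim. The functions $g_k(x)=\mathbb E[g(\bar x_0)\mid\bar x_k=x]$ satisfy

$$g_{k+1}(x)=(P_{t_k-t'_k}g_k)(f(t'_k,t_{k+1},x)).$$

Evaluating at $\xi_{t_{k+1}}$ shows inductively that $w_k=J_{t_k}g_k$. The last identity is the formula for the adjoint. ∎

**Notational Remark.** Let $\mathcal D\subset H$ consist of the elements $J_tF$ for which $F$ is $C^1$ and both $F$ and $\nabla F$ grow at most polynomially. This class is dense, independent of $t$, and preserved by every $A_{s,t}$. For $h>0$, all derivatives of $P_hF$ grow polynomially, locally uniformly in $h$. Since $p_t$ has Gaussian tails, this justifies the differentiations and integrations by parts below.

For $w,w'\in\mathcal D$, put

$$a_t(w,w')=\mathbb E_{p_t}\big[\nabla(J_t^{-1}w)\cdot\nabla(J_t^{-1}w')\big],\qquad a_t(w)=a_t(w,w).$$

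## B Proof of Theorem 3.1

We first prove the comparison inequality, then bound the error on one interval, and finally sum over the schedule.

### B.1 Heat smoothing along the ODE

The first lemma uses the standard Lipschitz estimate for heat flow maps, as in Kim and Milman (2012).

**Lemma B.1.** *For $w\in\mathcal D$ and $0<s\le t$, we have $a_s(w)\le(t/s)\,a_t(w)$. If the Hessian bound (3) holds on $[s,t]$, then also $a_t(w)\le(t/s)^La_s(w)$.*

*Proof.* For two solutions of (2), the derivative of $|\xi_u-\xi'_u|^2$ is at most $|\xi_u-\xi'_u|^2/u$ by (1). Under (3), it is at least $-L|\xi_u-\xi'_u|^2/u$. So the flow from $s$ to $t$ is $(t/s)^{1/2}$-Lipschitz and its inverse is $(t/s)^{L/2}$-Lipschitz. Apply the chain rule. ∎

Given $\phi_t=J_tF\in\mathcal D$, we call $\phi_u=A_{u,t}\phi_t$, for $0<u\le t$, its *heat path*. Write $F_u=P_{t-u}F$ and $E(u)=\|\phi_u\|^2$. For $u<t$, define

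$$G_u=-u\,(\Delta F_u+\nabla\log p_u\cdot\nabla F_u),\qquad M_u=B_u\cdot\nabla F_u(x_u)-u\,\Delta F_u(x_u),\qquad N(u)=\mathbb EM_u^2 .$$

**Lemma B.2.** *A heat path is continuous on $(0,t]$ and $C^1$ on $(0,t)$, and it has the following properties.*

*(i) For $w\in\mathcal D$, we have $\langle\dot\phi_u,w\rangle=\frac12a_u(\phi_u,w)$. In particular $E'(u)=a_u(\phi_u)$, and for $v\le v'\le t$,*

$$|\langle\phi_{v'}-\phi_v,w\rangle|\le\frac12\Big((E(v')-E(v))\int_v^{v'}a_u(w)\,du\Big)^{1/2}. \tag{7}$$

*(ii) The function $E$ is convex and $a_s(\phi_s)\le a_t(\phi_t)$ for $s\le t$. Both $(t-s)\,a_s(\phi_s)$ and $\int_s^t(t-u)E''(u)\,du$ are at most $E(t)-E(s)$.*

*(iii) We have $2u\dot\phi_u=J_uG_u$ and $G_u(x_u)=\mathbb E[M_u\mid x_u]$. Moreover,*

$$4u^2\|\dot\phi_u\|^2\le N(u)=u^2E''(u)+uE'(u).$$

*Proof.* Since $\phi_u=F_u(\xi_u)$ and $\partial_uF_u=-\frac12\Delta F_u$, the chain rule gives $2u\dot\phi_u=J_uG_u$. Continuity at $t$ follows by dominated convergence. Integrating by parts against $p_u$ gives the identity in (i), and Cauchy–Schwarz gives (7).

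Each partial derivative of $F_u$ also solves the backward heat equation. Differentiating $E'(u)=\mathbb E|\nabla F_u(x_u)|^2$ therefore gives

$$E''(u)=\mathbb E\|\nabla^2F_u(x_u)\|_{\rm F}^2\ge0.$$

Jensen's inequality and $\nabla F_s=P_{t-s}\nabla F$ give $a_s(\phi_s)\le a_t(\phi_t)$. The other bounds in (ii) follow from Taylor's formula for $E$.

By (1), $\mathbb E[B_u\mid x_u]=-u\nabla\log p_u(x_u)$. Hence $G_u(x_u)=\mathbb E[M_u\mid x_u]$, and Jensen's inequality gives the bound in (iii). Finally, for a standard Gaussian $z$, integration by parts gives

$$\mathbb E(z\cdot\nabla\chi(z)-\Delta\chi(z))^2=\mathbb E\|\nabla^2\chi(z)\|_{\rm F}^2+\mathbb E|\nabla\chi(z)|^2.$$

Apply this conditionally on $x_0$ to $\chi(z)=F_u(x_0+\sqrt u\,z)$ to obtain the formula for $N$. ∎

**Proof of Lemma 3.3.** By density, assume that $\phi_t=J_tG\in\mathcal D$. Let $D=E(t)-E(s)$ for its heat path, and set $v=\max\{s,te^{-1/L}\}$.

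On $[v,t]$, Lemmas B.1 and B.2(ii) give

$$\int_v^ta_u(\phi_v)\,du\le e\,(t-v)\,a_v(\phi_v)\le eD.$$

Using (7), we obtain

$$\|\phi_t-\phi_v\|^2=E(t)-E(v)-2\langle\phi_t-\phi_v,\phi_v\rangle\le(1+\sqrt e)D\le3D .$$

If $v>s$, then $t-v\ge t/(2L)$, so $\int_s^v(t-u)^{-1}du\le\log(2L)$. Parts (ii) and (iii) of Lemma B.2 and Cauchy–Schwarz give

$$\|\phi_v-\phi_s\|\le\frac12\int_s^v\Big(\sqrt{E''(u)}+\sqrt{E'(u)/u}\Big)du\le\frac{\sqrt D}2\Big(\sqrt{\log(2L)}+\sqrt{\log(t/s)}\Big).$$

Thus $\|\phi_t-\phi_s\|\le\lambda\sqrt D$, where $\lambda^2=\frac72(1+\log(2Lt/s))$.

Put $b=\|J_sF-\phi_s\|$. Orthogonality of conditional expectation gives $\mathbb E(F(x_s)-G(x_t))^2=b^2+D$, while

$$\|J_sF-J_tG\|^2\le(b+\lambda\sqrt D)^2\le(1+\lambda^2)(b^2+D).$$

Since $\log(2Lt/s)\ge\log2$, we have $1+\lambda^2\le10\log(2Lt/s)$. ∎

### B.2 Error due to one noising interval

Fix $\psi_T\in\mathcal D$ with $\|\psi_T\|=1$, and let $\psi_u$ be its heat path. For the rest of Appendix B, the symbols $F_u,E,G_u,M_u,N$ refer to this path. Put

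$$\Gamma_u=G_u(x_u),\qquad Q(u)=4N(u)-2\,\mathbb E\Gamma_u^2 .$$

Then $0\le Q\le4N$.

**Lemma B.3.** *For $0<u\le v<T$, we have $N(u)\le N(v)$ and $\mathbb E(\Gamma_v-\Gamma_u)^2\le Q(v)-Q(u)$.*

*Proof.* For fixed $x_0$, the function $b\cdot\nabla F_u(x_0+b)-u\Delta F_u(x_0+b)$ is annihilated by $\partial_u+\frac12\Delta_b$. Hence $M$ is a martingale for $\mathcal F_u=\sigma(x_r:r\le u)$, and

$$\mathbb E(M_v-M_u)^2=N(v)-N(u).$$

By Lemma B.2(iii), $\mathbb E\Gamma_v^2=\mathbb E[\Gamma_vM_v]$. Since $\mathbb E[\Gamma_v\mid\mathcal F_u]$ is a function of $x_u$, we also have $\mathbb E[\Gamma_v\Gamma_u]=\mathbb E[\Gamma_vM_u]$. The martingale property gives $\mathbb E[\Gamma_u(M_v-M_u)]=0$. Therefore $q=\mathbb E(\Gamma_v-\Gamma_u)^2$ satisfies

$$\begin{aligned}
q&=\mathbb E\Gamma_u^2-\mathbb E\Gamma_v^2+2\,\mathbb E[(\Gamma_v-\Gamma_u)(M_v-M_u)]\\
&\le\mathbb E\Gamma_u^2-\mathbb E\Gamma_v^2+\tfrac12q+2(N(v)-N(u)).
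\end{aligned}$$

Rearranging proves the claim. ∎

The next lemma bounds the cost of using $A_{s,t}$ in place of its adjoint. Set $\Lambda=10\log(4L)$.

**Lemma B.4.** *Let $\delta/2\le s<t<r<T$, with $t\le2s$ and $t-s\le2(r-t)$. Let $\phi$ be the heat path of $\phi_t\in\mathcal D$, and put $D=\|\phi_t\|^2-\|\phi_s\|^2$ and $q=Q(r)-Q(s)$. Then*

$$|\langle\phi_s,\psi_t\rangle-\langle\phi_t,\psi_s\rangle|\le(\Lambda+1)\log(t/s)\sqrt{Dq}.$$

*Proof.* By Lemma B.2(i) and the symmetry of $a_u$, we have $\frac d{du}\langle\phi_u,\psi_u\rangle=2\langle\phi_u,\dot\psi_u\rangle$. Integrating and using $2u\dot\psi_u=J_uG_u$ gives

$$\langle\phi_s,\psi_t\rangle-\langle\phi_t,\psi_s\rangle=\int_s^t\big\langle(\phi_t-\phi_u)-(\phi_u-\phi_s),\,J_uG_u\big\rangle\frac{du}{2u}. \tag{8}$$

We approximate $J_uG_u$ by $w=J_tP_{r-t}G_r\in\mathcal D$. For $u\in[s,t]$, Lemmas 3.3 and B.3 give

$$\|J_uG_u-w\|^2\le\Lambda\,\mathbb E\big(\Gamma_u-\mathbb E[\Gamma_r\mid\mathcal F_t]\big)^2\le\Lambda\,\mathbb E(\Gamma_u-\Gamma_r)^2\le\Lambda q .$$

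Lemma B.2(ii), applied to the heat path of $J_rG_r$, gives

$$(r-t)\,a_t(w)\le\mathbb E\,\mathrm{Var}(\Gamma_r\mid x_t)\le\mathbb E(\Gamma_r-\Gamma_t)^2\le q .$$

By Lemma B.1, it follows that $\int_s^ta_v(w)\,dv\le2(t-s)\,a_t(w)\le4q$.

Now take $s\le v\le v'\le t$. Lemma 3.3, applied to $J_v^{-1}\phi_v$ and $J_{v'}^{-1}\phi_{v'}$, gives $\|\phi_{v'}-\phi_v\|^2\le\Lambda D$. Use Cauchy–Schwarz for the part $J_uG_u-w$ and (7) for the part $w$:

$$|\langle\phi_{v'}-\phi_v,J_uG_u\rangle|\le\Lambda\sqrt{Dq}+\sqrt{Dq}.$$

Substituting this bound for both increments in (8) finishes the proof. ∎

### B.3 Proving Theorem 3.1

The claim about the marginal is in Lemma A.1. Both $V$ and $\bar V$ preserve constants, so by density it suffices to prove (5) when $w_0=J_\delta g\in\mathcal D$ has mean zero and norm one.

Let $w_k$ be as in Lemma A.1, and put $D_k=\|w_k\|^2-\|w_{k+1}\|^2$. Then $\sum_kD_k\le1$. Since $\psi_T$ is an arbitrary unit vector of $\mathcal D$, it is enough to bound

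$$\langle J_T(\bar V_g-V_g),\psi_T\rangle=\langle w_K,\psi_T\rangle-\langle w_0,\psi_\delta\rangle=T_1+T_2+T_3,$$

where

$$\begin{aligned}
T_1&=\sum_{k=0}^{K-1}\big(\langle w_{k+1},\psi_{\tau_k}\rangle-\langle w_k,\psi_{\tau_{k-1}}\rangle\big),\\
T_2&=\langle w_0,\psi_{\tau_{-1}}-\psi_{\tau_0}\rangle,\\
T_3&=\langle w_K,\psi_T-\psi_{\tau_{K-1}}\rangle .
\end{aligned}$$

**Properties of the grid.** Write $\omega(u)=1-u/T$, $h_k=\tau_k-\tau_{k-1}$ and $\ell_k=\log(\tau_k/\tau_{k-1})$. As a function of the real variable $k\kappa$, the grid solves $\tau'=\tau\omega(\tau)$. The logarithmic derivatives of $\tau$, $\omega(\tau)$ and $\tau'$ all lie in $[-1,1]$. Consequently $\tau_k$, $\omega(\tau_k)$ and $h_k$ change by a factor of at most $e^\kappa$ from one index to the next, and

$$\ell_k\le\kappa\,\omega(\tau_{k-1})\le\kappa e^{2\kappa}\omega(u)\qquad(u\le\tau_{k+1}). \tag{9}$$

By Lemma B.2(ii) and (iii),

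$$\frac1T\int_0^T\omega N\,du\le\int_0^T(T-u)E''(u)\,du+\frac14\int_0^TE'(u)\,du\le\frac54 . \tag{10}$$

**Bounding $T_1$.** Let $q_k=Q(\tau_{k+1})-Q(\tau_{k-1})$. The function $Q$ is nonnegative and nondecreasing, and $\omega(u)^2=\frac2T\int_u^T\omega$. So (9), Fubini's theorem and (10) give

$$\sum_{k=0}^{K-1}\ell_k^2q_k\le2\kappa^2e^{4\kappa}\int_{\tau_{-1}}^{\tau_K}\omega^2\,dQ\le2\kappa^2e^{4\kappa}\cdot\frac2T\int_0^T\omega Q\,du\le20e\,\kappa^2 .$$

Apply Lemma B.4 with $(s,t,r)=(\tau_{k-1},\tau_k,\tau_{k+1})$ and $\phi_t=w_k$. By Cauchy–Schwarz,

$$|T_1|\le(\Lambda+1)\sum_k\ell_k\sqrt{D_kq_k}\le7.4\,(\Lambda+1)\,\kappa .$$

**Bounding $T_2$.** Since $N$ is nondecreasing, (10) gives $\omega(\delta)^2N(\delta)\le5/2$. By Lemma B.2(iii) and (9),

$$|T_2|\le\tfrac12\ell_0\sqrt{N(\delta)}\le2\kappa .$$

**Bounding $T_3$.** Put $\theta=(T-\delta)/(2L)$ and $\eta=T-\tau_{K-1}$. The choice of $K$ gives $\eta\le2\kappa^2\theta$, and Bernoulli's inequality gives $(T/(T-\theta))^L\le2$.

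Let $j$ be the least index with $\tau_{j-1}\ge T-\theta$. Then $j\ge2$ and

$$\tau_{K-1}-\tau_{j-1}\ge e^{-\kappa}\theta-\eta\ge\theta/2,$$

so $j\le K-1$. Let $b_k=a_{\tau_{k-1}}(w_{k+1})$. Lemmas B.2(ii) and B.1 give

$$h_kb_k\le D_k,\qquad b_{k+1}\le a_{\tau_{k+1}}(w_{k+1})\le(\tau_{k+1}/\tau_{k-1})^Lb_k .$$

Iterating the second bound shows that $b_{K-1}\le4b_k$ for $j\le k\le K-1$. Summing the first over these $k$ then gives $b_{K-1}\le8/\theta$. By Lemma B.1, $a_u(w_K)\le16/\theta$ for $u\in[\tau_{K-1},T]$. Now (7) yields

$$|T_3|\le\tfrac12\sqrt{16\eta/\theta}\le3\kappa .$$

The three bounds sum to at most $(74\log(4L)+12.4)\kappa\le90\kappa\log(4L)$. This proves (5).

**Error due to the learned map.** This step follows Jain et al. (2025). From a common state, the exact and learned transitions are Gaussians with the same covariance $h_{k-1}I$, and the exact chain has marginals $p_{t_k}$. Data processing, the KL chain rule and Assumption 2 give

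$$\mathbb E_y\,\mathrm{KL}\big(\mathrm{law}(\bar x_0\mid y)\,\|\,\mathrm{law}(\hat x_0\mid y)\big)\le\varepsilon_{\rm cm}^2\sum_{k=1}^K\frac{(t_k-\tau_{k-2})^2}{2t_kh_{k-1}} .$$

For $k<K$, the numerator is $(h_k+h_{k-1})^2$, so the summand is at most $(1+\cosh\kappa)h_k/\tau_k\le2.1\,\ell_k$.

For $k=K$, we have $T-\tau_{K-2}\le e^\kappa\eta$ and $h_{K-1}\ge\kappa\tau_{K-2}\eta/T\ge\kappa\eta/2$. That summand is therefore at most

$$\frac{e^{2\kappa}\eta}{\kappa T}\le\frac{T-\delta}{2T}\le\frac12\log(T/\delta).$$

The whole sum is at most $3\log(T/\delta)$. For $|g|\le1$, Pinsker's inequality bounds $|\hat V_g(y)-\bar V_g(y)|^2$ by twice the conditional KL divergence. Together with (5), this proves (6). ∎

### B.4 Proving Corollary 3.2

For part 1, the squared bias is bounded by (5). The average conditional variance of one run is at most $\mathrm{Var}_{p_\delta}(g)$, because $\bar x_0\sim p_\delta$.

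For part 2, apply (5) to the indicators of the label classes $S_i$. The expected total variation is at most $\frac\varepsilon2\sum_i\sqrt{p_\delta(S_i)}\le\frac\varepsilon2\sqrt M$.

For part 3, replace the $n$ transitions one at a time. The true kernels, the sampler's kernels and multiplication by $g_i$ are all $L^2$ contractions, so each replacement costs at most $\varepsilon$. ∎

## C Proof of Theorem 3.4

All implicit constants in this section are absolute.

### C.1 A distribution with a sharp threshold

The jump in the estimation error of good codes is known (Peleg et al., 2007), and Xun and Price (2026) use random codebooks for their score lower bound. We need the following quantitative form.

**Lemma C.1.** *Let $\zeta>0$ be sufficiently small, $n=\lceil\zeta^{-3}\rceil$ and $\nu\in[1,2]$. There is a distribution on the ball of radius $\sqrt n$ in $\mathbb R^n$ such that:*

*(i) $\frac1n\mathbb E|x_0-m_\nu(x_\nu)|^2=O(\zeta)$;*

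*(ii) $\frac1n\mathbb E|m_t(x_t)-x_t/(1+t)|^2$ is at most $1$ for all $t$, and is $O(\sqrt\zeta)$ for $t\in[\nu+\sqrt\zeta,2]$;*

*(iii) $\frac1n\mathbb E\|x_0\|_1\ge1/10$.*

*Proof.* Shannon's (1957) random coding bound states that $M$ independent codewords have expected average decoding error at most $\Pr[\imath\le\log M+\gamma]+e^{-\gamma}$, for any $\gamma>0$. Here $\imath$ is the information density of the channel input and output.

Let $C_\nu=\frac12\log(1+1/\nu)$. We use the bound with noise variance $\nu$, input law $\mathcal N(0,(1-\zeta)I)$, $\gamma=\zeta n$ and $M=\lfloor e^{n(C_\nu-3\zeta)}\rfloor$. Then $\imath$ is a sum of $n$ independent terms, each with mean at least $C_\nu-\zeta/2$ and variance at most one. Chebyshev's inequality bounds the decoding error by $O(\zeta)$.

The expected fraction of codewords longer than $\sqrt n$ is also $O(\zeta)$. Replace these by zero, fix a resulting codebook with error $O(\zeta)$, and let $x_0$ encode a uniform message. This gives (i), and Fano's inequality gives

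$$I(x_0;x_\nu)\ge n(C_\nu-O(\zeta)). \tag{11}$$

Let $\rho(t)=\frac1n\mathbb E|x_0-m_t(x_t)|^2$ and $\Delta(t)=t/(1+t)-\rho(t)$. The linear estimator $x_t/(1+t)$ has normalized risk at most $t/(1+t)$. By orthogonality, the quantity in (ii) is at most $\Delta(t)$, which lies in $[0,1]$.

The I-MMSE formula (Guo et al., 2005) reads $I(x_0;x_\nu)=\frac n2\int_\nu^\infty\rho(t)t^{-2}dt$. With (11), it gives $\int_\nu^2\Delta=O(\zeta)$. Since $\rho$ is nondecreasing, $\Delta(t)\le\Delta(u)+\sqrt\zeta$ for $u\in[t-\sqrt\zeta,t]$. Averaging over $u$ proves (ii).

A real random variable $U$ has differential entropy at most $\log(2e\,\mathbb E|U|)$. With $b=\frac1n\mathbb E\|x_0\|_1$, subadditivity of entropy and Jensen's inequality give

$$\tfrac1nI(x_0;x_\nu)\le\log\big(2e(b+\sqrt{2\nu/\pi})\big)-\tfrac12\log(2\pi e\nu)\le0.05+1.26\,b .$$

Since $C_\nu>0.2$, (11) implies (iii). ∎

### C.2 Action of one noising step

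Fix the distribution of Lemma C.1. We let operators act coordinatewise on $H^n$, with inner product $\langle U,U'\rangle_n=\frac1n\mathbb E[U\cdot U']$. We write $U\approx U'$ when the distance in the corresponding norm is $O(\zeta^{1/4})$. Define

$$\mu_u=m_u(\xi_u),\qquad X=\mu_\nu,\qquad Z=\frac{\xi_\nu-X}{\sqrt\nu},\qquad W=\frac{\xi_\nu}{\sqrt{1+\nu}}=\frac{X+\sqrt\nu Z}{\sqrt{1+\nu}} .$$

**Lemma C.2.** *We have $\xi_1\approx X+Z$ and $\xi_2\approx\sqrt3\,W$. Let $1/4\le s\le t\le2$.*

*(i) If $t\le\nu$, then $A_{s,t}^*X\approx X$ and $A_{s,t}^*Z\approx\sqrt{s/t}\,Z$.*

*(ii) If $t\ge\nu+\sqrt\zeta$, then $A_{s,t}^*W\approx\lambda_{s,t}(\nu)W$, where*

$$\lambda_{s,t}(\nu)=\sqrt{\frac{1+s}{1+t}}\quad\text{if }\nu\le s,\qquad\lambda_{s,t}(\nu)=\frac{1+\sqrt{s\nu}}{\sqrt{(1+\nu)(1+t)}}\quad\text{if }\nu>s .$$

*This coefficient lies in $[0,1]$ and is nonincreasing in $\nu$.*

*Proof.* For $u\in[1/4,\nu]$, we have $\frac1n\mathbb E|m_u(x_u)-m_\nu(x_\nu)|^2\le\rho(\nu)=O(\zeta)$. Lemma 3.3 with $L=4n$ therefore gives $\mu_u\approx X$. By (1) and (2),

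$$\frac d{du}\frac{\xi_u-X}{\sqrt u}=\frac{X-\mu_u}{2u^{3/2}},\qquad\frac d{du}\frac{\xi_u}{\sqrt{1+u}}=\frac{\xi_u/(1+u)-\mu_u}{2u\sqrt{1+u}} .$$

Integrating, and using Lemma C.1(ii), we obtain

$$\begin{aligned}
\xi_u&\approx X+\sqrt u\,Z&&\text{on }[1/4,\nu],\\
\xi_u&\approx\sqrt{1+u}\,W&&\text{on }[\nu,2],\\
\mu_u&\approx W/\sqrt{1+u}&&\text{on }[\nu+\sqrt\zeta,2].
\end{aligned}$$

The Markov property and $\mathbb E[B_s\mid x_t]=\frac st\mathbb E[B_t\mid x_t]$ give the exact identities

$$A_{s,t}^*\mu_s=\mu_t,\qquad A_{s,t}^*(\xi_s-\mu_s)=\tfrac st(\xi_t-\mu_t). \tag{12}$$

If $s\le\nu$, substitute $X\approx\mu_s$ and $Z\approx(\xi_s-\mu_s)/\sqrt s$ in (12). For $t\le\nu$, this gives (i). For $t\ge\nu+\sqrt\zeta$, it gives $A_{s,t}^*X\approx W/\sqrt{1+t}$ and $A_{s,t}^*Z\approx\sqrt s\,W/\sqrt{1+t}$, and hence (ii).

If $s\ge\nu$, then $W\approx\xi_s/\sqrt{1+s}$, and (12) gives $A_{s,t}^*\xi_s\approx(1+s)W/\sqrt{1+t}$. This proves the other case of (ii).

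Finally, $\lambda_{s,t}$ is continuous at $\nu=s$. For $\nu>s$, its derivative has the sign of $\sqrt{s/\nu}-1$, which is negative. ∎

### C.3 Proving Theorem 3.4

Take $\zeta=c_0K^{-8}$ with a small absolute constant $c_0$. Let $p_{\rm data}$ be the product of the distributions of Lemma C.1 for the thresholds $\nu=1+i/(4K)$, $0\le i\le4K$, together with one coordinate that is identically zero. Its dimension is $O(K^{25})$.

The flow, the sampler and the posterior all act separately on the factors. Given a schedule, it therefore suffices to find a test function on one factor. Put

$$U=A_{t'_0,t_0}^*\cdots A_{t'_{K-1},t_{K-1}}^*\,\xi_2 .$$

Lemma A.1 and $\mathbb E[x_2\mid x_1]=x_1$ give, for each coordinate $i$,

$$\mathbb E_{y\sim p_2}\big[(\bar V_g-V_g)(y)\,y_i\big]=\langle J_1g,\,(U-\xi_1)_i\rangle . \tag{13}$$

**Some $t'_k$ is below $1/4$.** On the zero coordinate, $\xi_u=\sqrt u\,\xi_1$ and $\xi_1$ is a standard Gaussian. By (12),

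$$U=\sqrt2\,\prod_k\sqrt{t'_k/t_k}\;\xi_1,$$

and this coefficient is at most $1/\sqrt2$. For $g=\mathrm{sign}$, (13) has absolute value at least $(1-1/\sqrt2)\sqrt{2/\pi}$. Since $\mathbb Ey_i^2=2$, we get $\|\bar V_g-V_g\|_{L^2(p_2)}\ge1/10$.

**Every $t'_k$ is at least $1/4$.** Choose $j$ with $t_j-t_{j-1}\ge1/K$. The interval $[t_{j-1},t_{j-1}+1/(2K)]$ contains two consecutive thresholds $\nu_1<\nu_2$. For either threshold $\nu$, we have $t_k\le\nu$ when $k<j$, and $t_k\ge\nu+\sqrt\zeta$ when $k\ge j$.

Apply Lemma C.2 at each step. The operators are contractions, so the errors add. On the factor with threshold $\nu$, we obtain

$$U=\alpha(\nu)\big(X+\beta\sqrt\nu\,Z\big)+O(K\zeta^{1/4}),$$

where

$$\alpha(\nu)=\sqrt{\frac3{1+\nu}}\,\prod_{k=j}^{K-1}\lambda_{t'_k,t_k}(\nu),\qquad\beta=\prod_{k<j}\sqrt{t'_k/t_k}.$$

By the monotonicity in Lemma C.2,

$$\alpha(\nu_2)\le\alpha(\nu_1)\sqrt{\frac{1+\nu_1}{1+\nu_2}}\le\alpha(\nu_1)\Big(1-\frac1{24K}\Big).$$

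Hence one of the two thresholds satisfies $|\alpha(\nu)-1|\ge1/(50K)$. We work on that factor.

Let $\chi(z)=\max\{-1,\min\{1,20z\}\}$ act coordinatewise, and set $S=\chi(X)$ and $g_i=J_1^{-1}S_i$. Then $|g_i|\le1$. Since $z\chi(z)\ge|z|-1/20$, parts (i) and (iii) of Lemma C.1 give $\langle S,X\rangle_n\ge1/25$. Since $\chi$ is Lipschitz and $B_\nu$ is independent of $x_0$,

$$\langle S,Z\rangle_n=\frac1{n\sqrt\nu}\,\mathbb E\big[(\chi(m_\nu(x_\nu))-\chi(x_0))\cdot B_\nu\big]=O(\sqrt\zeta).$$

Recalling that $\xi_1\approx X+Z$, we conclude that for small $c_0$,

$$|\langle S,U-\xi_1\rangle_n|\ge\frac1{1250K}-O(K\zeta^{1/4})\ge\frac1{2000K}.$$

Average (13) over $i$ with $g=g_i$. Since $\frac1n\mathbb E|y|^2\le3$ on this factor, Cauchy–Schwarz shows that some $g_i$ has error at least $1/(4000K)$. This proves part 1.

**Total variation.** Let $c=1/4000$ and take the product of $N=\lceil16K^2/c^2\rceil$ copies of this distribution. Its dimension is $O(K^{27})$.

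Given a schedule, let $g$ be the test function found above, and let $\psi$ be $\bar V_g-V_g$ normalized in $L^2(p_2)$. On one copy, the statistic $g(\text{output})\,\psi(y)$ has variance at most one under both the sampler and the posterior. Its two means differ by at least $c/K$.

Average the statistic over the $N$ independent copies and threshold at the midpoint of the two means. By Chebyshev's inequality, this test errs with probability at most $1/4$ under either law. The two joint laws of input and output are therefore at total variation distance at least $1/2$. They have the same input marginal, so this distance equals the expected conditional distance in part 2. ∎
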